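# Chow Parameters and the Round Complexity of Fitting a Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate-loss algorithm for ReLU regression reads the labels only once, through their Chow parameters. We ask which activations can be fitted from one batch of label statistics, and how many adaptive batches the others need. For misspecified logistic regression with weights of norm at most $W$, the best approximation ratio achievable with $r$ rounds of polynomially many statistical queries is $\Theta(W^{3/(2^{r+1}-3)})$. The upper bound is efficient and covers all isotropic log-concave marginals, and the lower bound holds already for the Gaussian. A constant factor therefore takes $\log_2\log W\pm O(1)$ rounds.

Under the Gaussian, we also determine the optimal $r$-round ratio for every bounded monotone Lipschitz activation whose linear part is bounded away from zero. For $r=1$ it is the Chow learnability constant, up to a constant factor. So when matching Chow parameters fails, every other polynomial-size family of label correlations fails too.

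## 1 Introduction

Fitting a neuron $\sigma_w(x)=\sigma(w\cdot x)$ to arbitrary labels under square loss is a basic nonconvex problem in learning theory. Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi [DGKKS20] obtained a constant-factor approximation for the ReLU by minimizing a convex surrogate. Their algorithm depends on the labels only through the $d$ numbers $\mathbb E[yx]$, the *Chow parameters*. They isolated a sufficient condition for this approach, *Chow learnability*, and suggested that the sigmoid may satisfy it. Constant-factor algorithms for the sigmoid and other monotone activations have since been found [DKTZ22, ZWDD25], but they return to the labels many times.

**Question 1.** *Which activations admit a constant-factor approximation from one batch of label statistics, fixed in advance? For the others, what ratio is achievable with $r$ adaptively chosen batches?*

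Let $(x,y)\in\mathbb R^d\times[-1,1]$ and $g(x)=\mathbb E[y\mid x]$. An algorithm has *ratio* $\rho\ge1$ for a class $\mathcal C$ if, with probability at least $2/3$, its output satisfies
$$\mathbb E(\hat f-g)^2\le\rho\cdot\mathsf{opt}+\epsilon,\qquad \mathsf{opt}:=\min_{c\in\mathcal C}\mathbb E(c-g)^2.\tag{1}$$
This is the p-concept benchmark that Chow matching attains [DGKKS20, Remark 2]. Adding $\mathbb E(y-g)^2$ to both sides shows that (1) implies the usual agnostic guarantee.

In each round, the algorithm requests a batch of correlations $\mathbb E[y\psi(x)]$. We call it *$k$-bounded* if it makes at most $d^k$ requests, each with tolerance at least $d^{-k}$. Our first result answers Question 1 for the sigmoid, which we normalize as $\tanh$.

**Theorem 1.1.** *Let $W,r\ge1$, $\mathcal C=\{\tanh(w\cdot x):|w|\le W\}$ and $\rho_r=W^{3/(2^{r+1}-3)}$.*

*(a) For isotropic log-concave marginals, there is a proper $r$-round algorithm with ratio $O(\rho_r)$. Its running time and inverse tolerance are $\mathrm{poly}(d,W,r,1/\epsilon)$.*

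*(b) For every $k$ there are $c_k,d_k>0$ with the following property. If the marginal is standard Gaussian, $d\ge\max\{d_k,(r+1)^4\}$ and $\epsilon\le c_k/W$, then every $k$-bounded $r$-round algorithm has ratio at least $c_k\rho_r$.*

The optimal ratios are thus $W^3,W^{3/5},W^{3/13},\dots$, and the first is attained by minimizing the logistic loss. The constants do not depend on $r$, so $\log_2\log W\pm O(1)$ rounds are necessary and sufficient for a constant factor. One round suffices when $\mathsf{opt}=0$, so the need for interaction comes entirely from misspecification.

For a general activation, the answer is determined by its Gaussian noise sensitivity $\Lambda(\theta)=\mathbb E(\sigma_u-\sigma_v)^2$, where $u,v$ are unit vectors at angle $\theta$. Define
$$R_r(\sigma)=\sup_{1=\theta_0\ge\theta_1\ge\dots\ge\theta_r>0}\ \frac{\Lambda(\theta_r)}{\max_{1\le j\le r}(\theta_j/\theta_{j-1})^2\,\Lambda(\theta_{j-1})}.$$

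**Theorem 1.2.** *Let $\sigma:\mathbb R\to[-1,1]$ be nondecreasing and Lipschitz, with $\gamma:=\mathbb E_{Z\sim\mathcal N(0,1)}\sigma'(Z)>0$. Let $\mathcal C=\{\sigma_w:|w|=1\}$ under the standard Gaussian, and let $\beta$ be its Chow learnability constant.*

*(a) There is an $r$-round algorithm with ratio $O(R_r)$. It makes $O(dr\log(2R_r/\epsilon))$ queries of tolerance $\Omega(\sqrt{\epsilon/(dR_r)})$.*

*(b) If $d\ge\max\{d_k,(r+1)^4\}$ and $\epsilon\le\epsilon_0(\sigma,r)$, then every $k$-bounded $r$-round algorithm has ratio $\Omega(R_r)$.*

*(c) $R_1=\Theta(\beta)$ and $R_r=O(\beta^{1/(2^r-1)})$.*

*The implied constants depend only on a lower bound for $\gamma$ and, in (b), on $k$.*

Hence Chow learnability is necessary as well as sufficient for a one-round constant-factor approximation.

The lower bounds allow improper hypotheses and unlimited computation, and they can be read in two ways. With labels in $\{\pm1\}$, they hold against all statistical query (SQ) algorithms. With labels $y=g(x)$, $\mathsf{opt}$ is the usual agnostic square loss, and they hold against correlational queries. We make no claim about general SQ algorithms that compete only with the total square loss.

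### 1.1 Our Approach

The exponent in Theorem 1.1 comes from three observations. Suppose that $\mathsf{opt}=\eta$ and that the direction of $w$ is known to within angle $h$.

- On a slab of width $h$ around the estimated boundary, the noise moves the rescaled Chow parameters by $\sqrt{\eta/h}$. Matching them improves the angle from $h$ to $\sqrt{\eta h}$, which converges doubly exponentially.
- The width $1/|w|$ of the sigmoid enters the Chow parameters only quadratically. It is therefore determined only up to $(\eta h^3)^{1/4}$, and this error dominates in the last round.
- No other statistics do better. In directions that it has not yet found, a batch of polynomially many queries sees only low-degree moments.

For the lower bound we write $w=\theta_0v_0+\dots+\theta_rv_r$, with random orthonormal $v_j$ and rapidly decreasing $\theta_j$. We add noise at each scale to cancel the low-degree moments that would expose the next one, so each round reveals only one new direction. The main difficulty is to do this at all scales at once while keeping $|g|\le1$, since the sigmoid is nearly saturated on most of the space.

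### 1.2 Prior and Related Work

The closest algorithms are those of [DKTZ22] and [ZWDD25], both stated for the total square loss. The first gives a constant factor for sigmoids under log-concave marginals in $\mathrm{poly}(1/\epsilon)$ gradient steps. The second handles monotone activations under the Gaussian, contracting the angle by a constant factor per step. Our algorithms use exponentially fewer rounds, although we do not optimize sample complexity. The anisotropic curvature behind Lemma 3.1(i) appears in [DKTZ22]. From [ZWDD25] we take the smoothed derivative as a test function, and they prove a form of the inequality $\Lambda\lesssim\theta^2N$ in Lemma 5.1. Localization to slabs follows [ABL17] and the PTAS of [DGKKS20].

Lower bounds for non-adaptive SQ algorithms, motivated by local privacy, appear in [KLNRS11, DF19, DF20]. They concern one round and specially constructed problems or marginals, and [DF20] asks for multi-round bounds. Our proof builds on the moment-matching method of [DKS17], in the subspace form of [DKPZ21]. Revealing one direction per round is an idea from parallel convex optimization [Nem94], and similar doubly exponential schedules occur in batched bandits [GHRZ19]. We know of no earlier tradeoff between rounds and approximation ratio for learning a neuron.

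## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the marginal, and $|a\wedge b|=|a||b|\sin\angle(a,b)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. In Sections 5 and 6 these may depend on $\gamma$, and in Section 6 also on $k$. We assume $d\ge3$ and $\epsilon\le1$.

**Learning Model.** An $r$-round algorithm may draw unlabeled examples freely. In each round it submits a list of functions $\psi$ with $\|\psi\|\le1$, and receives each $\mathbb E[y\psi(x)]$ up to an adversarial error $\tau$, the *tolerance*. For $y\in\{\pm1\}$, every statistical query has the form $\psi_0(x)+y\psi(x)$. With a known marginal, the model then includes all $r$-round SQ algorithms.

**Definition 2.1** (Chow learnability [DGKKS20]). Let $\chi_w=\mathbb E[\sigma_w(x)x]$. The Chow learnability constant of $\mathcal C$ is the least $\beta$ such that $\|\sigma_a-\sigma_b\|^2\le\beta|\chi_a-\chi_b|^2$ for all $\sigma_a,\sigma_b\in\mathcal C$.

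**Fact 2.2** ([LV07, KLT09]). *Marginals of log-concave functions are log-concave. There is a universal $c\in(0,1)$ such that every isotropic log-concave density $p$ in dimension at most three satisfies*
$$c\,\mathbf 1\{|x|\le c\}\le p(x)\le c^{-1}e^{-c|x|}.\tag{2}$$

Call a log-concave distribution *spread* if its one- and two-dimensional marginals satisfy (2), possibly with a smaller universal $c$.

Lepski's method [Lep91] lets us assume that a bound on $\mathsf{opt}$ is known, without spending a round on validation.

**Lemma 2.3.** *Suppose a proper $r$-round algorithm, given any $\eta\ge\mathsf{opt}$, returns $c$ with $\|c-g\|^2\le\rho\eta$. Then $O(\log(2\rho/\epsilon))$ parallel runs achieve error $O(\rho\cdot\mathsf{opt}+\epsilon)$.*

*Proof.* Run it with $\eta_i=2^i\epsilon/\rho$ for $i=0,1,\dots$ until $\eta_i\ge4$, obtaining $c_i$. Estimate all distances $\|c_i-c_l\|$ to within $\sqrt\epsilon$ from unlabeled examples. Output the first $c_i$ whose estimated distance to every later $c_l$ is at most $3\sqrt{\rho\eta_l}$. The first index $i^*$ with $\eta_{i^*}\ge\mathsf{opt}$ passes this test. Hence the output is within $5\sqrt{\rho\eta_{i^*}}$ of $g$, and $\rho\eta_{i^*}\le2\rho\cdot\mathsf{opt}+\epsilon$. ∎

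In the upper bounds we therefore fix $\sigma_w\in\mathcal C$ with $\|g-\sigma_w\|^2\le\eta$, assume $\eta$ is known, and take $\tau=\sqrt{\eta/d}$.

**Organization.** Section 3 analyzes Chow matching for the sigmoid on one slab, and Section 4 iterates it. Section 5 treats general activations. Section 6 proves both lower bounds.

## 3 Matching Chow Parameters on a Slab

In this section and the next, $\sigma=\tanh$ and the marginal is isotropic log-concave. Put $s_a=1/\max\{1,|a|\}$ and $\chi^\infty_a=\mathbb E[\mathrm{sign}(a\cdot x)x]$. The following lemma, proved in Appendix A, describes what the Chow parameters determine.

**Lemma 3.1.** *Under any spread distribution, let $\Delta=|\chi_a-\chi_b|$ and $R=\max\{1,|a|,|b|\}$. Then:*

*(i) $|a-b|+|a\wedge b|\lesssim R^3\Delta$ and $\|\sigma_a-\sigma_b\|^2\lesssim R^3\Delta^2$.*

*(ii) $s_b^2\lesssim s_a^2+\Delta$.*

*(iii) For $a,b\ne0$, $|\chi_a-\chi_a^\infty|\lesssim s_a^2$ and $\angle(a,b)\lesssim\Delta+s_a^2$.*

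**Corollary 3.2.** *On the ball of radius $W\ge1$, $\beta\asymp W^3$. In particular, the sigmoid is not Chow learnable under any isotropic log-concave distribution.*

*Proof.* The upper bound is (i). If $|a|=W$ and $b=a/2$, then (iii) gives $\Delta\lesssim W^{-2}$, while (2) gives $\|\sigma_a-\sigma_b\|^2\gtrsim1/W$. ∎

We measure parameter error by $e(a,b)=\big|\,|a|^{-1}-|b|^{-1}\big|+\angle(a,b)$.

**Lemma 3.3.** *For nonzero $w,w'$ and $e=e(w,w')$, we have $\|\sigma_w-\sigma_{w'}\|^2\lesssim\min\{e,\,e^2|w|\}$.*

*Proof.* Consider $\tanh(v\cdot x/s)$ with $|v|=1$. By (2), its derivatives in $s$ and along a unit-speed rotation of $v$ have $L^1$ norm $O(1)$ and $L^2$ norm $O(s^{-1/2})$. Integrating the $L^1$ bound and using $|\tanh|\le1$ gives $O(e)$. If $e\le1/(2|w|)$, integrating the $L^2$ bound gives $O(e^2|w|)$. Otherwise $e\lesssim e^2|w|$. ∎

**Slabs.** For a unit vector $u$ and $0<h\le1$, let
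$$S=\{|u\cdot x|\le h\},\qquad M=I-(1-h)uu^T,\qquad\tilde x=M^{-1}x,$$
so that $w\cdot x=(Mw)\cdot\tilde x$. The slab *fits* $w$ if $1/|w|\le h$ and $\angle(u,w)\le h$. We also regard the whole space as a slab, with $h=1$ and $M=I$. It fits $w$ if $|w|\ge1$.

The law of $\tilde x$ given $S$ is spread. Indeed, it is log-concave and $\Pr[S]\asymp h$. On a three-dimensional subspace containing $u$, its density is $h\,p(ht,x_\perp)\mathbf 1\{|t|\le1\}/\Pr[S]$, where $p$ is the original marginal density. This satisfies (2) with a smaller constant, and so do its marginals.

**Fitting on a slab.** Put $\delta=\sqrt{\eta/h}\le1$, and query the coordinates of a small constant multiple of $h^{-1/2}\mathbf 1_S\tilde x$. Together with an unlabeled estimate of $\Pr[S]$, this gives $\tilde\chi=\mathbb E[y\tilde x\mid S]$ up to error $O(\delta)$. The surrogate loss
$$b\mapsto\mathbb E[\log\cosh(b\cdot\tilde x)-y\,b\cdot\tilde x\mid S]$$
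is $O(1)$-smooth, vanishes at $0$, and is at least $-\log2$. Its gradient is $\chi_b-\tilde\chi$, where Chow parameters now refer to the law of $\tilde x$ given $S$.

We can estimate $\chi_b$ without labels. So $O(\delta^{-2})$ steps of gradient descent, with no further queries, find $b$ with $|\chi_b-\tilde\chi|\lesssim\delta$. By Cauchy–Schwarz, $|\tilde\chi-\chi_{Mw}|\lesssim\sqrt{\eta/\Pr[S]}$. Hence
$$|\chi_b-\chi_{Mw}|\lesssim\delta.\tag{3}$$
Let $\hat w$ be the projection of $M^{-1}b$ onto the ball of radius $W$.

**Lemma 3.4.** *Let $B$ be a large constant, and let $\delta$ be below a small constant depending on $B$. Suppose the slab fits $w$, and put $s=1/|w|$. Then:*

*(a) $\|\sigma_{\hat w}-\sigma_w\|^2\lesssim\min\{(\eta h^3)^{1/4},\ \eta(h/s)^3\}$.*

*(b) If $|b|\le B$, then $s\gtrsim h$.*

*(c) If $|b|>B$, then $s\le h/2$ and $\angle(\hat w,w)\le O(\sqrt{\eta h})+s/2$.*

*Proof.* Let $a=Mw$. Since the slab fits, $|a|\asymp1/s_a\asymp h/s$. We first show that
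$$e(a,b)\lesssim\min\{\sqrt\delta,\ \delta/s_a\}.\tag{4}$$
Let $c'$ be a small constant, and apply Lemma 3.1 with (3).

- Suppose $\delta\le c's_a^2$. Part (ii), with $a$ and $b$ exchanged, gives $s_b\gtrsim s_a$, so $R\lesssim|a|$. Part (i) gives $|a-b|+|a\wedge b|\lesssim\delta|a|^3$, and in particular $|a-b|\le|a|/2$. Dividing by $|a||b|$ yields $e(a,b)\lesssim\delta/s_a\lesssim\sqrt\delta$.
- Suppose $\delta>c's_a^2$. Parts (ii) and (iii) give $s_a,s_b\lesssim\sqrt\delta$ and $\angle(a,b)\lesssim\delta$. Thus $|a|,|b|>1$ and $e(a,b)\lesssim\sqrt\delta\lesssim\delta/s_a$.

Next we return to the original coordinates. We claim that
$$e(w,\hat w)\lesssim h\,e(a,b),\qquad\angle(w,\hat w)\lesssim h\,\angle(a,b).\tag{5}$$
Projection does not increase either left side, so we may take $\hat w=M^{-1}b$. The claim is trivial for the whole space.

Otherwise, $\tan\angle(a,u)\le(\tan h)/h\le\tan1$, so $a\cdot u\ge|a|/2$. By (4), both $a$ and $b$ lie in the cone $\{v\cdot u\ge|v|/4\}$ and have norm $\Omega(1)$. On this cone,
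$$M^{-1}v=\frac{v\cdot u}{h}\Big(u+h\Big(\frac v{v\cdot u}-u\Big)\Big).$$
The direction of $M^{-1}v$ is therefore an $O(h)$-Lipschitz function of $v/|v|$. Also, $1/|M^{-1}v|$ equals $h/|v|$ times a bounded $O(1)$-Lipschitz function of $v/|v|$. This proves (5).

Part (a) follows from (4), (5) and Lemma 3.3. For (b), Lemma 3.1(ii) gives $B^{-2}\lesssim s_a^2+\delta$, so $s_a\gtrsim1$. For (c), it gives $s_a^2\lesssim B^{-2}+\delta$, so $s/h$ is as small as we wish. Finally, (5) and Lemma 3.1(iii) give $\angle(w,\hat w)\lesssim\sqrt{\eta h}+s\cdot(s/h)$. ∎

## 4 An $r$-Round Algorithm for Sigmoid Regression

A slab narrower than $1/|w|$ does not fit, and $|w|$ is unknown. In each round we therefore query a range of widths and use Lemma 3.4 to decide where to stop.

> **Algorithm 1: Localized Chow matching.** Let $K$ be a large constant. If $Kη\ge1$, output $0$. Otherwise set $H_j=(K\eta)^{1-2^{1-j}}$. For $j=1,\dots,r$:
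>
> 1. If $j=1$, the only slab is the whole space. If $j>1$, the slabs are $(u_{j-1},h)$ for all $h\in\{H_j,2H_j,4H_j,\dots\}$ with $h\le H_{j-1}$. Submit the queries for all of them in one batch.
> 2. Visit the slabs from widest to narrowest, computing $b$ and $\hat w$ on each. As soon as $|b|\le B$, output $\hat w$ and halt.
> 3. Let $u_j$ be the direction of the last $\hat w$.
>
> Output the last $\hat w$.

*Proof of Theorem 1.1(a).* The resource bounds follow from the description of the fit. By Lemma 2.3, it suffices to show that $\|\sigma_{\hat w}-\sigma_w\|^2\lesssim\rho_r\eta$. This is trivial if $K\eta\ge1$. Otherwise every slab has $h\ge K\eta$, so $\delta\le K^{-1/2}$.

If $|w|<1$, Lemma 3.1(ii) shows that the first fit has $|b|=O(1)$. The algorithm halts there, and Lemma 3.1(i) gives $|\hat w-w|\lesssim\sqrt\eta$, which suffices.

Now let $s=1/|w|\le1$. We show by induction that every visited slab fits $w$. The first one does. Each later slab is at least half as wide as its predecessor, on which $|b|>B$. By Lemma 3.4(c), its width $h$ is at least $s$. If it belongs to round $j$, then $H_j=\sqrt{K\eta H_{j-1}}$, and the same lemma gives
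$$\angle(u_{j-1},w)\le O\big(\sqrt{\eta H_{j-1}}\big)+s/2\le H_j/2+s/2\le h.$$

If the algorithm halts in step 2, parts (a) and (b) of Lemma 3.4 bound the error by $O(\eta)$. Otherwise the last slab has $h=H_r\lesssim\eta^{1-q}$, where $q=2^{1-r}$. The error is then at most a constant times
$$\eta\cdot\min\{\eta^{-3q/4},\ W^3\eta^{3(1-q)}\}.$$
Bound the minimum by the geometric mean with weights $\frac{4-4q}{4-3q}$ and $\frac q{4-3q}$. The powers of $\eta$ cancel, leaving $W^{3q/(4-3q)}=\rho_r$. ∎

## 5 An $r$-Round Algorithm for Monotone Activations

From now on the marginal is Gaussian and $\sigma$ is as in Theorem 1.2. Let $c_i$ be the normalized Hermite coefficients of $\sigma'$, and put $Q(t)=\sum_{i\ge0}c_i^2t^i$. For standard Gaussians $Z,Z'$ with correlation $\cos\theta$, define
$$N(\theta)=\mathbb E[\sigma'(Z)\sigma'(Z')]=Q(\cos\theta),\qquad m_\theta(t)=\mathbb E\,\sigma'(t+2\theta Z).$$
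On $(0,\pi/2]$, the function $N$ is nonincreasing and at least $\gamma^2$. The Hermite expansion also gives $\Lambda(\theta)=2\int_0^\theta N(\alpha)\sin\alpha\,d\alpha$. Monotonicity of $\sigma$ yields the following estimates, proved in Appendix B.

**Lemma 5.1.** *We have $N(1)\asymp1$. For $0<\alpha\le\theta\le1$,*
$$\alpha N(\alpha)\lesssim\theta N(\theta),\qquad\Lambda(\theta)\asymp\theta^2N(\theta),\qquad\mathbb E\,m_\theta(Z)^2\lesssim N(\theta).$$

**Lemma 5.2.** *Given $\theta\le1$ and a unit vector $u$ with $\angle(u,w)\le\theta$, one round of $d$ queries finds a unit vector $\hat w$ with $\angle(\hat w,w)^2\le C\eta/N(\theta)$, for a constant $C$. If $\theta=1$, no $u$ is needed.*

*Proof.* Let $K$ be a large constant. If $\theta>1/(2K)$, then $N(\theta)\asymp1$. The estimated Chow vector is within $2\sqrt\eta$ of $\chi_w=\gamma w$, so its direction suffices.

Otherwise put $\vartheta=K\theta$ and $\omega(t)=\mathbb E\,\sigma'(t\cos\vartheta+Z\sin\vartheta)$. Then $\mathbb E\,\omega(Z)^2=Q(\cos^2\vartheta)\le N(\vartheta)$. Let $P$ be the projection onto $u^\perp$ and $p=Pw$. Gaussian integration by parts gives
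$$\mathbb E[\sigma_w(x)\,\omega(u\cdot x)Px]=G(p):=Q(t_p)\,p,\qquad t_p=\cos\vartheta\sqrt{1-|p|^2}.$$
On the ball $|p|\le\theta$, Lemma 5.1 and the convexity of $Q$ on $[0,1]$ give
$$Q(t_p)\ge N(2\vartheta)\gtrsim N(\vartheta),\qquad Q'(t_p)\le\frac{N(\vartheta/2)}{\cos(\vartheta/2)-\cos\vartheta}\lesssim\frac{N(\vartheta)}{\vartheta^2}.$$
The Jacobian of $G$ is $Q(t_p)I-Q'(t_p)\cos\vartheta\,pp^T/\sqrt{1-|p|^2}$. For large $K$ it is therefore $\succeq\Omega(N(\vartheta))I$ throughout the ball.

Querying the coordinates of $\omega(u\cdot x)Px/\sqrt{N(\vartheta)}$ gives $G(p)$ up to error $2\sqrt{\eta N(\vartheta)}$. Choose $\hat p$ in the ball with $G(\hat p)$ closest to this estimate. Then $|\hat p-p|^2\lesssim\eta/N(\vartheta)\lesssim\eta/N(\theta)$. Output $\hat w=\sqrt{1-|\hat p|^2}\,u+\hat p$. ∎

*Proof of Theorem 1.2(a).* Put $\theta_0=1$ and $\theta_j=\min\{\theta_{j-1},\sqrt{C\eta/N(\theta_{j-1})}\}$. If $\theta_1=1$, then $\eta\gtrsim1$ and any output suffices. Otherwise, $r$ applications of Lemma 5.2 give a vector within angle $\theta_r$ of $w$. By Lemma 5.1, $(\theta_j/\theta_{j-1})^2\Lambda(\theta_{j-1})\lesssim\eta$ for all $j$. Hence $\Lambda(\theta_r)\lesssim R_r\eta$, and Lemma 2.3 applies. ∎

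*Proof of Theorem 1.2(c).* We have $\beta=\sup_{0<\theta\le\pi}\Lambda(\theta)/(2\gamma\sin\frac\theta2)^2\asymp\sup_{\theta\le1}N(\theta)\asymp R_1$.

For a sequence as in the definition of $R_r$, put
$$\eta=\max_j\theta_j^2N(\theta_{j-1}),\qquad\lambda_j=\theta_j^2N(\theta_j)/\eta.$$
Then $R_r\asymp\sup\lambda_r$. Also $\lambda_j\le N(\theta_j)/N(\theta_{j-1})$ and $\theta_{j-1}/\theta_j\ge\sqrt{\lambda_{j-1}}$. Lemma 5.1 gives $\lambda_{j-1}/\lambda_j\gtrsim\theta_{j-1}/\theta_j$. So, for a constant $c\le1$,
$$\lambda_{j-1}\ge c\lambda_j^2,\qquad\text{and hence}\qquad c\lambda_{r-i}\ge(c\lambda_r)^{2^i}.\tag{6}$$
Multiplying over $i=0,\dots,r-1$ yields $(c\lambda_r)^{2^r-1}\le N(\theta_r)/N(1)\lesssim\beta$. ∎

**Remark.** The bound in (c) is attained by $\sigma(t)=\tanh(Wt)$. Here $N\lesssim W$ and $N(1/W)\gtrsim W$, so $\beta\asymp W$. The sequence $\theta_j=\eta^{1-2^{-j}}$ with $\theta_r=1/W$ gives $R_r\gtrsim W^{1/(2^r-1)}$. The larger exponent in Theorem 1.1 is the cost of not knowing $|w|$.

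## 6 Each Round Reveals One Direction

Fix $k$ and put $n=12k+4$. Let $z_0,\dots,z_r$ be independent standard Gaussians.

**Definition 6.1.** Functions $g^+,g^-:\mathbb R^{r+1}\to[-1,1]$ form a *hidden pair* if there are $[-1,1]$-valued functions $g_j(z_0,\dots,z_j)$, $0\le j<r$, such that
$$\mathbb E\big[(g^\pm-g_j)\,\pi(z_j,\dots,z_r)\mid z_0,\dots,z_{j-1}\big]=0$$
for both signs, every $j$, and every polynomial $\pi$ of degree less than $n$.

An oracle can use $g_j$ to answer round $j+1$. This gives the following lemma, proved in Appendix C.

**Lemma 6.2.** *Let $g^\pm$ be a hidden pair and $d\ge\max\{d_k,(r+1)^4\}$. For every $k$-bounded $r$-round algorithm there are a sign, a matrix $V$ with orthonormal columns, and a valid oracle for $g(x)=g^\pm(V^Tx)$, such that $\|\hat f-g\|\ge\frac12\|g^+-g^-\|$ with probability greater than $1/3$.*

It remains to find a hidden pair close to two neurons that are far apart. Let $K=K(k)$ be large. Call positive numbers $\theta_0,\dots,\theta_r$ *separated* if $\sum\theta_j^2=1$ and $\theta_j\le\theta_{j-1}/K$ for all $j\ge1$. Put $t_{-1}=0$ and $t_j=\sum_{i\le j}\theta_iz_i$. For $1\le j\le r$, define
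$$\mu_j=\theta_j\,m_{\theta_{j-1}}(t_{j-2}),\qquad[F]_j=\max_{p+q<n}\big|\mathbb E[Fz_{j-1}^pz_j^q\mid z_0,\dots,z_{j-2}]\big|.$$

We need two smoothing estimates. For independent standard Gaussians $z,z'$, exponents $p,q\le n$, $0<\alpha\le\theta/2$ and $|\xi|\le1$,
$$\mathbb E\,|z|^p|z'|^q\sigma'(t+\theta z+\xi\alpha z')\lesssim m_\theta(t),\qquad\mathbb E\,|z|^pm_\alpha(t+\theta z)\lesssim m_\theta(t).\tag{7}$$
To see this, bound $|z|^p$ times the standard density by a constant times the $\mathcal N(0,2)$ density, and likewise for $z'$. Each left side is then at most a constant times the average of $\sigma'\ge0$ under a Gaussian with mean $t$ and variance in $[2\theta^2,4\theta^2]$. Such an average is at most $\sqrt2\,m_\theta(t)$.

Writing an increment of $\sigma$ as an integral of $\sigma'$, the first estimate gives
$$[\sigma(t_{j-1}\pm\theta_jz_j)-\sigma(t_{j-1})]_j\lesssim\mu_j.\tag{8}$$

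**Lemma 6.3.** *Let $\theta_0,\dots,\theta_r$ be separated. Suppose $F^\pm:\mathbb R^{r+1}\to[-1,1]$ satisfy $[F^\pm-\sigma(t_{r-1})]_r\lesssim\mu_r$. Then there is a hidden pair with*
$$\|g^\pm-F^\pm\|\lesssim\sum_{j=1}^r\theta_j\sqrt{N(\theta_{j-1})}.$$

To keep this sum from growing with $r$, we shrink the early scales. Suppose $1=\vartheta_0\ge\dots\ge\vartheta_r$ satisfy $\vartheta_{j-1}/\vartheta_j\ge4K$ and $\vartheta_j^2N(\vartheta_{j-1})\lesssim\eta$. Set $\theta_j=4^{j-r}\vartheta_j$ for $j\ge1$, and choose $\theta_0\in[\frac12,1]$ so that $\sum\theta_j^2=1$. This sequence is separated. Lemma 5.1 gives $N(\theta_{j-1})\lesssim4^{r-j}N(\vartheta_{j-1})$, so
$$\sum_j\theta_j\sqrt{N(\theta_{j-1})}\lesssim\sum_j2^{j-r}\sqrt\eta\lesssim\sqrt\eta.\tag{9}$$

*Proof of Theorem 1.2(b).* Ratios are at least $1$, so we may assume that $R_r$ exceeds a large constant. Choose a sequence $\vartheta_j$ with $\lambda_r\gtrsim R_r$, where $\eta$ and $\lambda_j$ are defined as in the proof of part (c). By (6), every $\lambda_j$ is at least $\lambda_r$. Thus $\vartheta_{j-1}/\vartheta_j\ge\sqrt{\lambda_r}\ge4K$.

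Shrink the sequence as above, and take $F^\pm=\sigma(t_{r-1}\pm\theta_rz_r)$. These are neurons with unit weights, and $\|F^+-F^-\|^2\ge\Lambda(\theta_r)\gtrsim R_r\eta$. By (8), (9) and Lemma 6.3, there is a hidden pair within $O(\sqrt\eta)$ of them. Lemma 6.2 then gives an instance with $\mathsf{opt}\lesssim\eta$ on which the error is $\Omega(R_r\eta)$. Take $\epsilon_0=\eta$. ∎

*Proof of Theorem 1.1(b).* We may assume that $\rho_r$ is large. Let $L=W/2$ and $\sigma(t)=\tanh(Lt)$, so that $\gamma\gtrsim1$. Put
$$\eta=L^{-2^{r+1}/(2^{r+1}-3)}\asymp\frac1{W\rho_r},\qquad\vartheta_j=\eta^{1-2^{-j}}.$$
Lemma 5.1 gives $N(\theta)\lesssim1/\theta$, so $\vartheta_j^2N(\vartheta_{j-1})\lesssim\eta$. Also $\vartheta_{j-1}/\vartheta_j\ge\eta^{-2^{-r}}\gtrsim\rho_r^{2/3}$ and $\vartheta_r\vartheta_{r-1}=L^{-2}$. After shrinking, (9) holds and $\theta_r\theta_{r-1}\ge L^{-2}/4$.

Take $F^+=\tanh(Lt_{r-1})$ and $F^-=\tanh(2Lt_{r-1})$. Both have weights of norm at most $W$, and $\|F^+-F^-\|^2\gtrsim1/W$. The function $\phi(t)=\tanh(2Lt)-\tanh(Lt)$ is odd and satisfies $|\phi(t)|\le2e^{-2L|t|}$. It therefore has a primitive $\Phi$ with
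$$|\Phi(t)|\le e^{-2L|t|}/L\le\sigma'(t)/L^2.$$
Gaussian integration by parts and (7) give, for $p<n$,
$$\big|\mathbb E[\phi(t+\theta z)z^p]\big|=\theta^{-1}\big|\mathbb E[\Phi(t+\theta z)(z^{p+1}-pz^{p-1})]\big|\lesssim\frac{m_\theta(t)}{L^2\theta}.$$
With $\theta=\theta_{r-1}$ and $t=t_{r-2}$, this shows that $[F^--\sigma(t_{r-1})]_r\lesssim\mu_r$. Lemmas 6.3 and 6.2 now give an instance with $\mathsf{opt}\lesssim1/(W\rho_r)$ on which the error is $\Omega(1/W)$. ∎

*Proof of Lemma 6.3.* Monomials are linearly independent on $[-1,1]^2$. So there are bounded functions $B_{pq}(z,z')$ that are biorthogonal, under the Gaussian, to the monomials $z^pz'^q$ with $p+q<n$. Define
$$\Pi_jF=\sum_{p+q<n}B_{pq}(z_{j-1},z_j)\,\mathbb E[Fz_{j-1}^pz_j^q\mid z_0,\dots,z_{j-2}].$$
Then $[F-\Pi_jF]_j=0$ and $|\Pi_jF|\le A[F]_j$ for some $A=A(k)$.

*Construction.* Let $f_j=\sigma(t_j)$ for $j<r$, and let $f_r=F^\pm$. We make room for the correction at scale $j$ by damping the signal by a factor $1-\zeta_j$. The damping must itself be hidden at the previous scale, so we work backwards from $\zeta_{r+1}=0$:
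$$D_j=(1-\zeta_{j+1})f_j-f_{j-1},\qquad\zeta_j=\min\{1,A[D_j]_j\}.$$
For $\zeta_r$, take the maximum over the two signs. Then $\zeta_j$ depends only on $z_0,\dots,z_{j-2}$, and $D_j$ only on $z_0,\dots,z_j$. Among these functions, only $D_r$ depends on the sign. Put $P_0=1$, $P_j=\prod_{i=1}^j(1-\zeta_i)$, and
$$g_j=P_{j+1}f_j-\sum_{i=1}^jP_i\,\Pi_iD_i,\qquad g^\pm=g_r.$$

*The pair is hidden.* We have $g_i-g_{i-1}=P_i(D_i-\Pi_iD_i)$. This depends only on $z_0,\dots,z_i$. Since $P_i$ depends only on $z_0,\dots,z_{i-2}$, it also satisfies $[g_i-g_{i-1}]_i=0$. For $i>j$, it is therefore orthogonal, given $z_0,\dots,z_{j-1}$, to every monomial of degree less than $n$ in $z_j,\dots,z_r$. Summing over $i>j$ gives the identity in Definition 6.1.

Next, $|P_i\Pi_iD_i|\le P_{i-1}\zeta_i=P_{i-1}-P_i$. This holds even when $\zeta_i=1$, because then $P_i=0$. Telescoping gives
$$|g_j|\le P_{j+1}+1-P_j\le1,\qquad|g^\pm-F^\pm|\le2(1-P_r)\le2\sum_j\zeta_j.$$

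*Size of the noise.* By (8) and the hypothesis, $[f_j-f_{j-1}]_j\le C\mu_j$ for all $j$. We claim that $\zeta_j\le2AC\mu_j$. This is clear for $j=r$. If it holds for $j+1$, the second estimate in (7) gives
$$[\zeta_{j+1}f_j]_j\le O(AC)\,\theta_{j+1}m_{\theta_{j-1}}(t_{j-2})\le O(AC/K)\,\mu_j\le C\mu_j$$
for large $K$. So the claim holds for $j$.

For $j\ge2$, the variable $t_{j-2}$ is a centered Gaussian with variance in $[\frac12,1]$. Lemma 5.1 therefore gives $\|\mu_j\|\lesssim\theta_j\sqrt{N(\theta_{j-1})}$. The same bound holds for $j=1$, because $m_{\theta_0}(0)\lesssim1$. Summing over $j$ completes the proof. ∎

## 7 Conclusions

For the monotone neurons studied here, Chow parameters are, up to constants, the best label correlations that can be collected in one round. Localized Chow parameters are optimal for every larger number of rounds.

Two questions remain open. One is to extend Theorem 1.2 to activations with a vanishing linear part, such as strongly biased thresholds. The other is whether the tradeoff of Theorem 1.1 persists for fully interactive locally private protocols, which can be stronger than SQ algorithms.

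## A Proof of Lemma 3.1

Let $R\ge1$ and $|v|\le R$. In any plane containing $v$, take coordinates with $x_1$ along $v$, and let
$$T(v,R)=\{|x_1|\le c/(2R),\ |x_2|\le c/2\}.$$
On this rectangle the marginal density is at least $c$, and $|v\cdot x|\le\frac12$.

**(i)** Let $\xi=b-a$, and let $v$ lie on the segment $[a,b]$. Then $|v\wedge\xi|=|a\wedge b|$. Integrate over $T(v,R)$ in a plane containing $v$ and $\xi$. The cross term vanishes by symmetry, so
$$\mathbb E[\sigma'(v\cdot x)(\xi\cdot x)^2]\gtrsim\frac{\xi_1^2}{R^3}+\frac{\xi_2^2}R\gtrsim\frac{|\xi|^2+|a\wedge b|^2}{R^3}.$$
The average of the left side over the segment is $I:=(\chi_b-\chi_a)\cdot\xi\le\Delta|\xi|$. Hence $|\xi|\lesssim R^3\Delta$. It follows that $I\lesssim R^3\Delta^2$ and $|a\wedge b|\lesssim R^3\Delta$. Finally, $\|\sigma_a-\sigma_b\|^2\le I$, since $\sigma$ is nondecreasing and $1$-Lipschitz.

**(ii)** The function $\Gamma(\chi)=\min_{|v|=1}(\mathbb E|v\cdot x|-v\cdot\chi)$ is $1$-Lipschitz. It therefore suffices to show that $\Gamma(\chi_a)\asymp s_a^2$ for all $a$. Taking $v$ along $a$ and using (2),
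$$\Gamma(\chi_a)\le2\,\mathbb E\big[|v\cdot x|e^{-2|a||v\cdot x|}\big]\lesssim s_a^2.$$
Conversely, for any unit vector $v$,
$$\mathbb E|v\cdot x|-v\cdot\chi_a\ge\mathbb E\big[|v\cdot x|(1-|\sigma_a(x)|)\big]\gtrsim\int_{T(a,1/s_a)}|v_1x_1+v_2x_2|\,dx.$$
By Jensen's inequality in each coordinate, the integral is $\gtrsim\max\{|v_1|s_a^2,|v_2|s_a\}\gtrsim s_a^2$.

**(iii)** The first bound is trivial if $|a|\le1$, so let $|a|>1$. The component of $\chi_a-\chi_a^\infty$ along $a$ was bounded in (ii). For a unit vector $v\perp a$, let $p$ be the density of $(a\cdot x/|a|,\,v\cdot x)$. The component along $v$ is
$$\int\big(\tanh(|a|t)-\mathrm{sign}\,t\big)\big(\nu_+(t)-\nu_-(t)\big)\,dt,\qquad\nu_\pm(t)=\int_0^\infty z\,p(t,\pm z)\,dz.$$
By Fact 2.2, the functions $\nu_\pm$ are log-concave. By (2), they are $O(1)$ everywhere and $\Omega(1)$ on $[-c/2,c/2]$. Hence they are $O(1)$-Lipschitz on $[-c/4,c/4]$, and $|\nu_\pm(t)-\nu_\pm(0)|\lesssim|t|$ for all $t$. The first factor in the integral is odd, so the integral is $O(\int|t|e^{-2|a||t|}dt)=O(s_a^2)$.

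Now let $v,v'$ be the directions of $a,b$, and let $\alpha=\angle(a,b)$. The signs of $v\cdot x$ and $v'\cdot x$ differ on a double wedge $E$ of angle $\alpha$. By (2),
$$(\chi^\infty_a-\chi^\infty_b)\cdot(v-v')=2\,\mathbb E\big[(|v\cdot x|+|v'\cdot x|)\mathbf 1_E\big]\gtrsim\alpha^2.$$
Thus $\alpha\lesssim|\chi_a^\infty-\chi_b^\infty|\lesssim\Delta+s_a^2+s_b^2$, and (ii) finishes the proof. ∎

## B Proof of Lemma 5.1

We have $N(\alpha)=\iint p_\alpha(s,t)\sigma'(s)\sigma'(t)\,ds\,dt$, where
$$p_\alpha(s,t)=\frac1{2\pi\sin\alpha}\exp\Big(-\frac{(s-t)^2}{8\sin^2(\alpha/2)}-\frac{(s+t)^2}{8\cos^2(\alpha/2)}\Big).$$
Since $\sigma'\ge0$ and $\int\sigma'\le2$, this gives $N(1)\asymp1$. Define
$$\kappa(s,t)=\exp\Big(-\frac{(s-t)^2}{16\theta^2}-\frac{(s+t)^2}{8+16\theta^2}\Big),\qquad J=\iint\kappa(s,t)\sigma'(s)\sigma'(t)\,ds\,dt.$$
For $\alpha\le\theta$ we have $\alpha p_\alpha\lesssim\kappa$, so $\alpha N(\alpha)\lesssim J$. For independent standard Gaussians $Z,Z_1,Z_2$, the density of $(Z+2\theta Z_1,Z+2\theta Z_2)$ is $O(\kappa/\theta)$. Hence $\mathbb E\,m_\theta(Z)^2\lesssim J/\theta$. The first and third claims therefore follow once we show that $J\lesssim\theta N(\theta)$.

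For $\theta\ge1/3$, this holds because $J\le4$ and $N\ge\gamma^2$. Let $\theta<1/3$. The region $|s+t|>1/\theta$ contributes at most $4e^{-1/(10\theta^2)}\lesssim\theta N(\theta)$. On the remaining region $\kappa\lesssim\theta p_{3\theta}$, because
$$8\sin^2(3\theta/2)\ge16\theta^2\qquad\text{and}\qquad\frac1{8\cos^2(3\theta/2)}-\frac1{8+16\theta^2}=O(\theta^2).$$
That region contributes $O(\theta N(3\theta))$, and $N(3\theta)\le N(\theta)$.

For the second claim, insert $N(\theta)\le N(\alpha)\lesssim\theta N(\theta)/\alpha$ into $\Lambda(\theta)=2\int_0^\theta N(\alpha)\sin\alpha\,d\alpha$. ∎

## C Proof of Lemma 6.2

Fix the algorithm's coins and unlabeled examples, and let $V=(v_0,\dots,v_r)$ be a uniformly random orthonormal frame. In the *reference run*, each query $\psi$ of round $j+1$ is answered by $\mathbb E[\psi(x)g_j(V^Tx)]$. By induction, the queries of round $j+1$ depend only on $v_0,\dots,v_{j-1}$.

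Condition on these vectors. Then $U=(v_j,\dots,v_r)$ is a uniformly random frame in their orthogonal complement, which has dimension at least $d/2$. Fix a sign and let $G_U(x)=(g^\pm-g_j)(V^Tx)$, so that $\|G_U\|\le2$.

For fixed $z_0,\dots,z_{j-1}$, the Hermite expansion of $g^\pm-g_j$ in the remaining variables starts at degree $n$. If $U'$ is an independent copy of $U$, the degree-$l$ components of $G_U$ and $G_{U'}$ pair through $(U^TU')^{\otimes l}$. Therefore
$$|\langle G_U,G_{U'}\rangle|\le4\|U^TU'\|_{\mathrm{op}}^n.$$
Each entry of $U^TU'$ is distributed as a coordinate of a random unit vector, so its $2n$-th moment is at most $(4n/d)^n$. Bounding the operator norm by the Frobenius norm and applying Minkowski's inequality,
$$\mathbb E\|U^TU'\|_{\mathrm{op}}^{2n}\le\big(4n(r+1)^2/d\big)^n\lesssim d^{-n/2}.$$
The operator $\mathbb E_U[G_U\otimes G_U]$ has Hilbert–Schmidt norm $(\mathbb E\langle G_U,G_{U'}\rangle^2)^{1/2}$. So every query of this round satisfies
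$$\mathbb E_U\langle\psi,G_U\rangle^2\lesssim d^{-n/4}=d^{-3k-1}.$$

By Markov's inequality, a given reference answer is off by more than $d^{-k}$ with probability $O(d^{-k-1})$. There are at most $d^k$ queries. Hence, with probability $1-O(1/d)$, all reference answers are valid for both signs.

Let the oracle give the reference answer whenever it is valid, and the exact answer otherwise. On the event above, the algorithm returns the same $\hat f$ for both signs. This $\hat f$ is at distance at least $\frac12\|g^+-g^-\|$ from one of the two targets. Averaging over the algorithm's randomness, $V$ and the sign, some fixed $V$ and sign produce such an error with probability at least $\frac12-O(1/d)>\frac13$. ∎
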